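# How much homophily does control over unobservables require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Starck (2025) uses a sparse homophilic network to control for unobserved confounders. His result on average effects needs a link function that is integrable and has several moments. This paper studies how far that tail condition can be relaxed. Latent traits lie in $\mathbb R^d$, the mean degree is bounded, and link probabilities decay like distance to the power $-\alpha$, with $\alpha\ne d$. If $\alpha>2d/3$, comparisons within triangles estimate a weighted average treatment effect at a polynomial rate. For $\alpha<d$, an explicit link function, and normal or uniform traits, I prove that the exponent of this rate is optimal. Under Hölder smoothness $\beta\le1$, the minimax exponent is $\min\{(3/2-d/\alpha)_+,\,2\beta/\alpha\}$. The first term says that the effective sample size is the number of triangles. That bound survives any fixed number of derivatives and, with normal traits, holds even if the conditional effect is constant. In the same models the unweighted average effect admits no polynomial rate for any $\alpha<d$. With uniform traits it admits one for every $\alpha>d$.

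## 1 Introduction

Friends tend to resemble each other in ways that surveys do not record. A friendship network may therefore reveal who is comparable to whom when confounders such as ability are missing from the data.

Starck (2025) builds a theory of treatment effect estimation on this idea. Two people with latent traits $X_i,X_j\in\mathbb R^d$ form a link with probability $g(s_n\|X_i-X_j\|)$, and the selectivity $s_n$ grows with the sample. He calls this *asymptotic homophily*. The regular version of the model requires $\int g(\|y\|)dy<\infty$. His theorem on average effects also requires $\int g(\|y\|)\|y\|^Ldy<\infty$ for some $L>2$. If $g(r)$ decays like $r^{-\alpha}$, the first condition means $\alpha>d$ and the second forces $\alpha>d+2$.

These conditions exclude networks with many long ties. For geographic distance, Liben-Nowell et al. (2005) and Backstrom, Sun and Marlow (2010) report exponents near one. When $\alpha<d$, a typical friend does not get closer as the network grows, even though $s_n\to\infty$. Comparing friends then has no reason to work, but another use of the network might. This paper asks what any estimator can achieve.

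There are two thresholds. The table gives the answer for uniform traits, Lipschitz propensity and outcome functions, $d\le4$, bounded mean degree, and the link function (2) below.

| Tail exponent | Triangle-weighted effect | Average treatment effect |
|---|---|---|
| $\alpha\le 2d/3$ | no polynomial rate | no polynomial rate |
| $2d/3<\alpha<d$ | minimax rate $n^{-(3/2-d/\alpha)+o(1)}$ | no polynomial rate |
| $\alpha>d$ | $n^{-1/2}$ is attained | a polynomial rate is attained |

The estimator behind the middle column is simple. When $\alpha>2d/3$, three mutual friends are usually close even if two friends are not. I average the difference between treated and untreated outcomes over triangles. This requires no tuning parameter and no knowledge of $g$ or $d$.

The main contribution is the converse. For $\alpha<d$ the network has of order $n$ links, far more than it has triangles, and every link is informative about the traits. I construct confounding that has the same footprint as a treatment effect on all the relevant tree-shaped parts of the network. Up to subpolynomial factors, the information left is no more than that in the triangles. This holds for any fixed mean degree, and with the link function and trait distribution known.

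**Related literature.** The closest work is Starck (2025), whose model I use and who also proposes comparison groups based on common friends. Auerbach (2022), Johnsson and Moon (2021) and Zeleneev (2020) use links to control for latent heterogeneity in networks with growing degrees. Starck also describes minimax results of Xu (2025) for that control function approach. I know of no earlier minimax result for treatment effects under a non-integrable link function.

Power-law link functions are familiar from Kleinberg (2000). Van der Kolk, Serrano and Boguñá (2022) found, for a model on the circle, the scaling of clustering in the non-integrable range and its change at exponent $2/3$. The triangle count in Lemma 2.1 is the $d$-dimensional version of their calculation. Van der Kolk, Serrano and Boguñá (2023) and Michielan and Stegehuis (2025) study the recovery and detection of such weak geometry, without treatments or outcomes.

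Several tools have precedents. Differencing nearby observations is standard in partially linear models (Yatchew, 1997). Oscillating perturbations of the propensity score and the regression function appear in Robins et al. (2009), and moment matching in Lepski, Nemirovski and Spokoiny (1999). I represent links by Poisson counts as in Norros and Reittu (2006), and split Gaussian kernels by the Hubbard–Stratonovich device. Lee and Weidner (2021) use polynomial substitutes for the inverse propensity score, as I do in Theorem 2.3b.

## 2 Control over unobservables with long ties

### 2.1 Notation and baseline assumptions

The vectors $(X_i,T_i,Y_i(0),Y_i(1))$, $i\le n$, are i.i.d., with $T_i\in\{0,1\}$ and $Y_i=Y_i(T_i)$. The researcher observes $(T_i,Y_i)_{i\le n}$ and an adjacency matrix $W$. The traits $X_i\in\mathbb R^d$ are unobserved. Write
$$p(x)=P[T_i=1\mid X_i=x],\qquad \mu_t(x)=E[Y_i(t)\mid X_i=x],$$
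and let $\mathrm{CATE}=\mu_1-\mu_0$ and $\mathrm{ATE}=E[\mathrm{CATE}(X_i)]$. The letter $C$ denotes positive constants that do not depend on $n$, and $a_n\asymp b_n$ means $C^{-1}\le a_n/b_n\le C$.

**Assumption 2.1 (Density).** The density $f$ of $X_i$ is bounded, and is bounded away from zero on some ball.

The lower bounds use two designs. In the *uniform design*, $f$ is uniform on $[0,1]^d$, which satisfies Starck's density assumption. In the *normal design*, $f$ is standard normal.

**Assumption 2.2 (Causal inference).**

a) $(Y_i(0),Y_i(1))$ is independent of $T_i$ given $X_i$, and $|Y_i(t)|\le1$.

b) $\underline p\le p\le1-\underline p$ for a fixed $\underline p\in(0,1/2)$.

c) $p,\mu_0,\mu_1$ are Hölder continuous with exponent $\beta\in(0,1]$ and a fixed positive constant.

For a given $f$, let $\mathcal P_\beta$ be the class of laws satisfying Assumption 2.2.

### 2.2 Network formation

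**Assumption 2.3 (Power-law homophily).** Given all traits, treatments and potential outcomes, the $W_{ij}$, $i<j$, are independent Bernoulli variables with means $g(s_n\|X_i-X_j\|)$. The function $g$ is nonincreasing and
$$C^{-1}(1+r)^{-\alpha}\le g(r)\le C(1+r)^{-\alpha}$$
for some $\alpha>0$ with $\alpha\neq d$. With $\bar\alpha=\min\{\alpha,d\}$, we have $ns_n^{-\bar\alpha}\to\lambda\in(0,\infty)$.

The scaling keeps the mean degree bounded away from zero and infinity. In particular,
$$\sup_x\ n\int g(s_n\|x-y\|)f(y)\,dy\le C.\tag{1}$$
Every such network is asymptotically homophilic in the sense of Starck's Definition 2.1a. It is regular in the sense of his Definition 2.1b only if $\alpha>d$.

The lower bounds use the smooth link function
$$g_\alpha(r)=1-\exp\Big(-\int_1^\infty t^{-\alpha-1}e^{-r^2/(4t^2)}dt\Big),\tag{2}$$
which satisfies Assumption 2.3. They therefore also apply to any model in which $g$ is unknown and may equal $g_\alpha$.

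### 2.3 Estimation and its limits

#### 2.3.1 Comparison groups

If $\alpha<d$, the probability that a link is shorter than $v$ is $O(v^{d-\alpha})$, uniformly in $n$. Triangles behave differently. Let $\Delta_n$ be their expected number.

**Lemma 2.1.** *Under Assumptions 2.1 and 2.3 with $\alpha>2d/3$,*
$$\Delta_n\asymp s_n^{3\bar\alpha-2d}\asymp n^{3-2d/\bar\alpha},$$
$$E\big[\min\{1,\|X_1-X_2\|^{2\beta}\}\mid W_{12}W_{13}W_{23}=1\big]\le C\big(s_n^{-2\beta}+\Delta_n^{-1}\log n\big).$$

For a set $a$ of three individuals, let $K_a=1$ if $a$ is a triangle containing both a treated and an untreated member, and $K_a=0$ otherwise. When $K_a=1$, let $R_a$ be the mean outcome of the treated members minus that of the untreated members. Put $K=\sum_aK_a$ and
$$\widehat{\mathrm{WATE}}=\frac1K\sum_aK_aR_a,$$
with value zero if $K=0$. The target is
$$\mathrm{WATE}_n=E\left[\frac{\sum_{i\in a}T_i\,\mathrm{CATE}(X_i)}{\sum_{i\in a}T_i}\ \middle|\ K_a=1\right].$$
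Like Starck's estimand for bounded degrees, this is an average of the CATE with nonnegative weights determined in part by the network. It equals the ATE if the CATE is constant.

#### 2.3.2 WATE inference

**Theorem 2.1 (Rate and asymptotic normality).** *Under Assumptions 2.1–2.3 with $\alpha>2d/3$, uniformly over $\mathcal P_\beta$,*
$$\widehat{\mathrm{WATE}}-\mathrm{WATE}_n=O_P\big(\Delta_n^{-1/2}+s_n^{-2\beta}\big).$$
*Suppose also that $3\bar\alpha-2d<4\beta$ and that $\mathrm{Var}[Y_i\mid X_i,T_i]$ is bounded away from zero. Then*
$$K\,\widehat V^{-1/2}\big(\widehat{\mathrm{WATE}}-\mathrm{WATE}_n\big)\xrightarrow{d}N(0,1),$$
*where $\widehat V=\sum_{a\cap a'\ne\emptyset}K_aK_{a'}(R_a-\widehat{\mathrm{WATE}})(R_{a'}-\widehat{\mathrm{WATE}})$.*

Inference on a weighted effect thus needs neither moments nor integrability of $g$. The cost of long ties is that $\Delta_n$ replaces $n$.

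#### 2.3.3 Lower bounds

Call two sequences of laws $P_n^0,P_n^1$ *indistinguishable* if the total variation distance between the induced laws of $(W,(T_i,Y_i)_{i\le n})$ tends to zero. Call a sequence *$L$-flat* if $p-1/2$, $\mu_0$, $\mu_1$ and their derivatives up to order $L$ tend to zero uniformly. All laws constructed below are unconfounded given $X$ and have outcomes in $\{-1,1\}$. For $L\ge1$, the $L$-flat ones eventually belong to $\mathcal P_\beta$.

**Theorem 2.2 (Undetectable effects).** *Let Assumption 2.3 hold with $\alpha<d$ and $g=g_\alpha$, in the normal or the uniform design. Fix $\zeta>0$ and an integer $L\ge1$. There are indistinguishable sequences $P_n^0,P_n^1$ such that, for large $n$:*

- *under $P_n^0$, the CATE is identically zero;*
- *under $P_n^1$ in the normal design, the CATE is a constant no smaller than $\tau_n$;*
- *under $P_n^1$ in the uniform design, the CATE is nonnegative and is at least $\tau_n$ on $[2/5,3/5]^d$.*

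*This holds in each of the following cases:*

*a) $\tau_n=n^{-(3/2-d/\alpha)_+-\zeta}$, and both sequences are $L$-flat;*

*b) $\tau_n=n^{-2\beta/\alpha-\zeta}$, and both sequences lie in $\mathcal P_\beta$.*

By part a), no fixed amount of smoothness improves on the triangle exponent. In the normal design, no other choice of weights does either, because all weighted averages of a constant effect coincide.

Say that $\gamma$ is the *minimax exponent* if two statements hold for every $\zeta>0$. Some estimator has worst-case probability of an error above $n^{-\gamma+\zeta}$ tending to zero. Every estimator has worst-case probability at least $1/2-o(1)$ of an error above $n^{-\gamma-\zeta}$.

**Corollary 2.1.** *In the setting of Theorem 2.2, the minimax exponent for $\mathrm{WATE}_n$ over $\mathcal P_\beta$ is*
$$\gamma=\min\Big\{\Big(\frac32-\frac d\alpha\Big)_+,\ \frac{2\beta}\alpha\Big\}.$$
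*In the normal design, this is also the minimax exponent for the ATE over the laws in $\mathcal P_\beta$ with constant CATE.*

The proofs are in the appendix. The difficulty in part a) is that the traits are dependent given the graph. Revealing exact traits of many individuals would remove some of the dependence, but it would also reveal a constant effect. I instead reveal a noisy meeting place for each long tie. The sample then splits into bounded groups that are nearly independent. When the confounding oscillates quickly, the likelihood of a tree-shaped group depends on it, to the accuracy needed, through a fixed finite list of polynomials. These can be held constant while the treatment effect moves.

#### 2.3.4 The unweighted average effect

**Theorem 2.3 (Integrability threshold).** *Let Assumption 2.3 hold.*

*a) Suppose $\alpha<d$ and $g=g_\alpha$, in the normal or the uniform design. For every $\zeta>0$ and $L\ge1$, there are indistinguishable $L$-flat sequences whose ATEs differ by at least $n^{-\zeta}$ for large $n$.*

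*b) Suppose $\alpha>d$, in the uniform design. There are $\gamma>0$ and an estimator of the ATE whose error is $O_P(n^{-\gamma})$, uniformly over $\mathcal P_\beta$.*

For the ATE under heterogeneous effects, Starck's integrability condition therefore sits at the right exponent. The contrast with Theorem 2.1 comes from the inverse propensity score. Triangle weights are polynomial in $p$, so three close individuals suffice. Approximating $1/p$ calls for arbitrarily large sets of individuals known to be close, and these are too scarce when $\alpha<d$.

**Remark 2.1.** The lower bounds determine exponents, not subpolynomial factors. They do not exclude consistency at a logarithmic rate. They are proved for $g_\alpha$, not for each $g$ in Assumption 2.3. The case $\alpha=d$ and growing degrees are not treated, and the exponent in Theorem 2.3b is not claimed to be optimal.

## References

Auerbach, E. (2022). Identification and estimation of a partially linear regression model using network data. *Econometrica* 90, 347–365.

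Backstrom, L., E. Sun and C. Marlow (2010). Find me if you can: improving geographical prediction with social and spatial proximity. *Proceedings of WWW 2010*.

Johnsson, I. and H. R. Moon (2021). Estimation of peer effects in endogenous social networks: control function approach. *Review of Economics and Statistics* 103, 328–345.

Kleinberg, J. (2000). Navigation in a small world. *Nature* 406, 845.

Lee, S. and M. Weidner (2021). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Liben-Nowell, D., J. Novak, R. Kumar, P. Raghavan and A. Tomkins (2005). Geographic routing in social networks. *PNAS* 102, 11623–11628.

Michielan, R. and C. Stegehuis (2025). Optimal network geometry detection for weak geometry. arXiv:2502.08407.

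Norros, I. and H. Reittu (2006). On a conditionally Poissonian graph process. *Advances in Applied Probability* 38, 59–75.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Starck, V. (2025). Improving control over unobservables with network data. arXiv:2511.00612.

van der Kolk, J., M. Á. Serrano and M. Boguñá (2022). An anomalous topological phase transition in spatial random graphs. *Communications Physics* 5, 245. arXiv:2106.08030.

van der Kolk, J., M. Á. Serrano and M. Boguñá (2023). Random graphs and real networks with weak geometric coupling. arXiv:2312.07416.

Xu (2025). As cited in Starck (2025).

Yatchew, A. (1997). An elementary estimator of the partial linear model. *Economics Letters* 57, 135–143.

Zeleneev, A. (2020). Identification and estimation of network models with nonparametric unobserved heterogeneity. Working paper.

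## Appendix A: Proofs

Throughout, $s=s_n$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.

### A.1 Lemma 2.1

With probability at least $s^{-2d}/C$, three traits lie within $1/s$ of each other. They then form a triangle with probability at least $g(1)^3$. Hence $\Delta_n\ge n^3s^{-2d}/C$.

Configurations with longest side below $1/s$ contribute at most $Cs^{-2d}$ to the probability of a triangle. If the longest side lies in $[R/s,2R/s]$ with $R\ge1$, two sides have length at least $R/(2s)$. Such configurations contribute at most
$$Cs^{-2d}R^{d-2\alpha}\int_{\|z\|\le2R}g(\|z\|)dz\le Cs^{-2d}R^{-(3\bar\alpha-2d)}.$$
Summing over dyadic $R$ proves the first claim. Inserting the weight $\min\{1,(2R/s)^{2\beta}\}$ before summing proves the second. The logarithm is needed only when $2\beta=3\bar\alpha-2d$. ∎

### A.2 Theorem 2.1

Let $I_a$ indicate that $a$ is a triangle, and let $\theta_n=E[R_a\mid K_a=1]$. Given $(X,T,W)$, the mean of $K_aR_a$ is $K_a$ times the average CATE of the treated members, plus
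$$\tfrac12I_a\sum_{\{i,j\}\subset a}(T_i-T_j)(\mu_0(X_i)-\mu_0(X_j)).$$
Averaging over $T$ replaces $T_i-T_j$ by $p(X_i)-p(X_j)$. Overlap gives $EK\asymp\Delta_n$. By Lemma 2.1,
$$|\theta_n-\mathrm{WATE}_n|\le C(s^{-2\beta}+\Delta_n^{-1}\log n).\tag{3}$$

Call $(a_1,\dots,a_k)$ connected if its intersection graph is connected. For fixed $k$, the sum of $E\prod_jI_{a_j}$ over connected tuples is at most $C\Delta_n$. Indeed, after the first triangle, each new vertex is linked to an earlier one and contributes a bounded factor by (1).

The bound persists if the expectation is replaced by a product of expectations over a partition of the tuple. To see this, split the parts into connected pieces, $m$ in all. A piece with $v$ vertices has expectation at most $C\Delta_nn^{-v}$. The union has at least $m-1$ fewer vertices than the pieces counted separately. The sum is thus at most $C\Delta_n^mn^{-(m-1)}\le C\Delta_n$.

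Joint cumulants vanish on disconnected tuples. So every cumulant of $K$, and of the centered sum $S=\sum_aK_a(R_a-\theta_n)$, is $O(\Delta_n)$. Since $\widehat{\mathrm{WATE}}-\theta_n=S/K$ when $K>0$, Chebyshev's inequality and (3) give the rate.

Given $(X,T,W)$, all contributions to the coefficient of $Y_i$ in $S$ have the same sign. Each triangle counted in $K$ contributes $\pm1$ to one coefficient. The squared coefficients therefore sum to at least $K$, and the variance condition gives $\mathrm{Var}\,S\asymp\Delta_n$. The standardized cumulants of order three and above tend to zero, so $S/\sqrt{\mathrm{Var}\,S}\to N(0,1)$ in distribution.

With $\theta_n$ in place of $\widehat{\mathrm{WATE}}$, the statistic $\widehat V$ has mean $\mathrm{Var}\,S$, and its variance is $O(\Delta_n)$ by the case $k=4$. Restoring $\widehat{\mathrm{WATE}}$ changes it by $O_P(\Delta_n^{1/2})$. Finally, (3) is $o(\Delta_n^{-1/2})$ when $3\bar\alpha-2d<4\beta$. ∎

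### A.3 An indistinguishability lemma

From here through Section A.6, $\alpha<d$, $g=g_\alpha$ and $\delta=d-\alpha$. In the normal design put $\chi\equiv1$. In the uniform design fix a smooth $\chi:\mathbb R^d\to[0,1]$ that is supported in $[1/3,2/3]^d$ and equals one on $[2/5,3/5]^d$. Write $x^{(1)}$ for the first coordinate of $x$.

Let $S_i=2T_i-1$, and call $M_i=(S_i,Y_i)\in\{-1,1\}^2$ the *mark* of $i$. Given $X_i=x$, let it have law
$$\ell(S,Y\mid x)=\tfrac14\{1+Su_1(x)+Yu_2(x)+SYu_3(x)\}.$$
For small $u_j$ this is generated by an unconfounded model with
$$p=\frac{1+u_1}2,\quad\mu_1=\frac{u_2+u_3}{1+u_1},\quad\mu_0=\frac{u_2-u_3}{1-u_1},\quad\mathrm{CATE}=\frac{2(u_3-u_1u_2)}{1-u_1^2}.\tag{4}$$

**Tree functionals.** Let $U=(U_1,U_2,U_3)$ be a triple of real trigonometric polynomials, with Fourier coefficients $\widehat U_j(q)$, and let $U_0\equiv1$. Take a rooted tree with a label $j_i\in\{0,1,2,3\}$ at each vertex and a multiplier $\omega_e:\mathbb Z\to\mathbb R$ on each edge. A *tree functional* is the real or imaginary part of
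$$\sum_{q:\ \sum_iq_i=0}\ \prod_i\widehat U_{j_i}(q_i)\prod_e\omega_e(q_e),$$
where $q_e$ is the sum of $q_i$ over the vertices below $e$. It is a polynomial in $U$.

A multiplier is *decaying* if $|\omega(q)|\le|q|^{-\delta}$ for $q\neq0$. It is a *monomial* if $\omega(q)=q^l$ with $l\ge0$. A tree functional has *order $D$* if all its multipliers are decaying, except for at most $D$ monomials of total degree at most $D$.

**Scales.** For small $\varepsilon>0$, put
$$\rho=n^{-\varepsilon},\qquad\sigma=\rho/\log n,\qquad b=n^{-2\varepsilon},\qquad k_0=\lceil3/(\varepsilon\delta)\rceil.$$
There are two regimes:

- Regime I: $r=1/s$, $D=0$ and $H_n=(1+s^{3\alpha-2d})n^{3d\varepsilon}$.
- Regime II: $r=n^{-\sqrt\varepsilon}$, $D=\lceil C_1/\sqrt\varepsilon\rceil$ and $H_n=n^{d\sqrt\varepsilon}$.

The constants $C_0$ and $C_1$ depend only on $(d,\alpha)$. Unnumbered constants may depend on $\varepsilon$ and on the polynomials.

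**Lemma A.1.** *For $C_1$ large enough, every sufficiently small $\varepsilon$, and either regime, there is a finite list $F$ of tree functionals of order $D$ with the following property. Let $U_n^0,U_n^1$ lie in a bounded subset of a fixed finite-dimensional space of triples, and suppose that*
$$F(U_n^0)=F(U_n^1),\qquad\|U_n^0-U_n^1\|_\infty\le C\vartheta_n,\qquad\vartheta_n^2H_n\to0.$$
*Let $0<c\le n^{-d\varepsilon}$ and choose $\chi_j\in\{c\chi,c^2\chi^2\}$ for $j=1,2,3$. Then the two models $u_j(x)=\chi_j(x)U^\iota_{n,j}(x^{(1)}/b)$, $\iota=0,1$, are indistinguishable.*

*Proof.* Let $\varphi_t$ be the $N(0,t^2I)$ density. Steps 1–7 treat $f=f_0*\varphi_\rho$, where $f_0$ is a probability density that may depend on $n$ and is bounded by $C$. This covers the normal design. Step 8 treats the uniform design.

**Step 1: Side information.** Write $X_i=Z_i+\rho N_i$, with $Z_i\sim f_0$ and $N_i$ independent standard normal. For an interval $I$, define
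$$\nu(dt)=(4\pi)^{d/2}s^{-\alpha}t^{\delta-1}dt,\qquad\kappa_I(y)=\int_I\varphi_{\sqrt2t}(y)\nu(dt).$$
The Fourier transform is $\widehat\kappa_I(\xi)=\int_Ie^{-t^2\|\xi\|^2}\nu(dt)$. With $\kappa=\kappa_{(1/s,\infty)}$, the link probability at displacement $y$ is $1-e^{-\kappa(y)}$. Since $\kappa(y)\asymp(1+s\|y\|)^{-\alpha}$,
$$\kappa\le C,\qquad\kappa(y/2)\le C\kappa(y),\qquad\kappa*\varpi\le C(sv)^{-\alpha}\tag{5}$$
for every probability density $\varpi\le Cv^{-d}$. Also,
$$\int\kappa_{(0,t]}\le Ct^\delta/n,\qquad\sup\kappa_{(t,\infty)}\le Ct^{-\alpha}/n.\tag{6}$$

Given the traits, give each pair $ij$ an independent Poisson process of *contacts* $(t,z)$, $t>1/s$, with intensity
$$\varphi_t(X_i-z)\varphi_t(X_j-z)\,\nu(dt)\,dz.$$
Link the pair if it has a contact. This reproduces the law of $W$. A contact is *tight* if $t\le r$, *short* if $r<t\le\rho$, and *long* otherwise. A pair with a tight contact has a *tight link*, and a pair with a short contact has a *short link*. Regime I has no tight links.

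Let $\mathcal D$ consist of:

- all the $Z_i$;
- all long contacts, with their pairs and their values $(t,z)$;
- the list of short links;
- the list of tight links, with their displacements $X_i-X_j$.

Then $W$ is a function of $\mathcal D$, and $\mathcal D$ has the same law in both models. *Groups* are the components formed by short and tight links. *Blocks* are the components formed by tight links alone.

**Step 2: Counting.** Let $\mathcal E$ be the event that
$$\sum_l\varphi_t(X_l-z)\le Cn\min\{1,t^{-d}\}\quad\text{for all }t\ge\rho\text{ and all }z.$$
It holds if each cube of a grid of side $\rho$ contains fewer than $m=\lceil C'n\rho^d\rceil$ traits. A cube of probability $v$ violates this with probability at most $(env/m)^m$. For large $C'$, these bounds sum to at most $Cn2^{-m}$. Hence $P(\mathcal E^c)$ is negligible.

By (6), the expected number of $k$-vertex trees with $l$ tight and $k-1-l$ short links is at most $C_kn\rho^{\delta(k-1-l)}r^{\delta l}$. On $\mathcal E$, each individual has a Poisson number of long contacts with bounded mean. Together with Gaussian tail bounds, these facts show that the following event $\mathcal G$ has probability tending to one if $C_1\ge2/\delta$. In every group:

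- there are at most $k_0$ members;
- each member has at most $\log n$ long contacts;
- each tight link has length at most $r\log n$;
- the number of members minus the number of blocks is at most $D$.

The event $\mathcal G$ is determined by $\mathcal D$. Call a group *regular* if it has these four properties and no long contact joins two of its members. By (6), the expected number of irregular groups on $\mathcal G$ is at most $C\rho^{-\alpha}$.

Call a regular group *tree-like* if its short links form a tree, without loops or parallel edges, after the blocks are contracted. The expected number of regular groups that are not tree-like is at most $CH_n$, as follows.

In regime II, such a group contains a spanning tree and one further short link. By (6), the expectation is at most $Cr^{-\alpha}$.

In regime I, it contains a cycle of short links of some length $k\in[3,k_0]$. We have
$$0\le n\widehat\kappa_{(r,\rho]}(\xi)\le C(1+\|\xi\|)^{-\delta}e^{-\|\xi\|^2/(2s^2)}.$$
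The expected number of these cycles is therefore at most
$$Cn^k\kappa_{(r,\rho]}^{*k}(0)\le C\int(n\widehat\kappa_{(r,\rho]})^3\le C(1+s^{d-3\delta})\log n,$$
and $d-3\delta=3\alpha-2d$.

**Step 3: The conditional law of a group.** Let $\Gamma$ be a regular group of size $k$. Let $\mathcal D_\Gamma$ record its $Z_i$, its short and tight links, the tight displacements, and the values $(t,z)$ of each member's long contacts. It does not record the partners in those contacts. For positions $x=(x_i)_{i\in\Gamma}$, put
$$h_i(x_i)=\varphi_\rho(x_i-Z_i)\prod_{(t,z)\text{ of }i}\varphi_t(x_i-z),$$
$$A_x(y)=\exp\Big(-\sum_{i\in\Gamma}\kappa(x_i-y)\Big),\qquad\bar A_x=\int A_xf.$$
By (5), $1-\bar A_x\le C/n$. Let $\Psi(x)$ be the probability, at positions $x$, that the members have exactly the recorded short and tight links among themselves and no mutual long contact. It depends only on differences of positions.

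The tight displacements leave one free position per block. On that space define
$$\pi_\Gamma(dx)\propto\Psi(x)\bar A_x^{\,n-k}\prod_ih_i(x_i)\,dx,$$
$$L_x=\prod_{l\notin\Gamma}\frac{A_x(X_l)}{\bar A_x},\qquad\bar L=\int L_x\,\pi_\Gamma(dx).$$
Multiplying the Poisson likelihoods of all pairs shows that the law of $X_\Gamma$ given $(\mathcal D,X_{-\Gamma})$ is $L_x\pi_\Gamma(dx)/\bar L$.

Given all differences of positions, each $x_i$ has under $\pi_\Gamma$ a Gaussian density multiplied by a factor bounded above and below. The Gaussian variance is at least $\rho^2/(k_0(1+\log n))\ge\sigma^2$. So each $x_i$ has marginal density at most $C\sigma^{-d}$.

To sum over groups, fix a set $\Gamma$ and condition on $X_{-\Gamma}$. On the event that $\Gamma$ is a regular group, summing over partners gives $(X_\Gamma,\mathcal D_\Gamma)$ the density
$$\Psi(x)\bar A_x^{\,n-k}L_x\prod_ih_i(x_i)\prod_{(t,z)}\ \sum_{l\notin\Gamma}\varphi_t(X_l-z).$$
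The reference measure is $dx$ on $\mathbb R^{dk}$, counting measure on link patterns, and $f_0(Z)dZ\otimes\sum_m(\nu(dt)dz)^{\otimes m}/m!$ for each member.

On $\mathcal E$, bound each inner sum by $Cn\min\{1,t^{-d}\}$. Absorb these bounds into the member's reference measure, and call the result $\Lambda$. Since $n\int\min\{1,t^{-d}\}\nu(dt)\le C$,
$$\int h_i(x)\,d\Lambda\le Cf(x).\tag{7}$$
Let $\mathfrak m$ have density $\binom nk\Psi\bar A^{\,n-k}\prod_ih_i$ with respect to the new reference measure, restricted to regular data and summed over $k\le k_0$. By (7) and the tree count, its mass is at most $Cn$. Its conditional law of $x$ given $\mathcal D_\Gamma$ is $\pi_\Gamma$. Thus, for every nonnegative $\Xi$ that is invariant under relabeling,
$$E\Big[1_{\mathcal E}\sum_{\Gamma\text{ regular}}\Xi(\mathcal D_\Gamma,X_{-\Gamma})\Big]\le\int E_*[\bar L\,\Xi]\,d\mathfrak m.\tag{8}$$
Here $E_*$ integrates $X_{-\Gamma}$ as an i.i.d. sample from $f$. Note that $E_*L_x=1$.

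**Step 4: Groups are nearly independent.** Fix one of the two models. For a regular group put
$$Q_\Gamma(m)=\int\prod_i\ell(m_i\mid x_i)\,\pi_\Gamma(dx).$$
For other groups let $Q_\Gamma$ be uniform. Let $P_\Gamma$ be the law of $M_\Gamma$ given $(\mathcal D,X_{-\Gamma})$. Given those variables, $M_\Gamma$ is independent of the other marks.

On $\mathcal G$, all $Q_\Gamma(m)$ are bounded below. The chain rule, convexity and $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}\Big(\mathrm{Law}(M\mid\mathcal D)\,\Big\|\,\bigotimes_\Gamma Q_\Gamma\Big)\le C\sum_\Gamma\sum_mE\big[(P_\Gamma(m)-Q_\Gamma(m))^2\mid\mathcal D\big].\tag{9}$$
Each group contributes at most $Cc^2$. The irregular groups therefore contribute at most $Cc^2\rho^{-\alpha}$ in expectation, and $\mathcal E^c$ contributes negligibly.

For a regular group let $\phi(x)=\prod_i\ell(m_i\mid x_i)-Q_\Gamma(m)$. Then $|\phi|\le Cc$ and $\int\phi\,d\pi_\Gamma=0$. Also,
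$$\bar L\,(P_\Gamma(m)-Q_\Gamma(m))^2\le2\Big(\int\phi L_x\,d\pi_\Gamma\Big)^2+Cc^21\{\bar L<1/2\}.$$
By Chebyshev's inequality, the $E_*$-mean of the right side is at most
$$Cc^2\iint|E_*L_xL_{x'}-1|\,\pi_\Gamma(dx)\pi_\Gamma(dx').$$
Now
$$E_*L_xL_{x'}=\Big(1+\frac{\mathrm{Cov}_f(A_x,A_{x'})}{\bar A_x\bar A_{x'}}\Big)^{n-k},$$
and the covariance is $O(1/n)$. Hence
$$|E_*L_xL_{x'}-1|\le Cn\int(1-A_x)(1-A_{x'})f+C/n.$$
The function $y\mapsto\int(1-A_x(y))\pi_\Gamma(dx)$ has $f$-mean at most $C/n$. By (5) and the density bound in Step 3, its supremum is at most $C\sigma^{-\alpha}/n$. The double integral is therefore at most $C\sigma^{-\alpha}/n$.

By (8), the expectation of (9) on $\mathcal G$ is at most $Cc^2\sigma^{-\alpha}+o(1)$, which tends to zero. By Pinsker's inequality, we may draw the marks from $\bigotimes Q_\Gamma$ in each model.

**Step 5: Reduction to a product over a tree.** Let $\Gamma$ be tree-like. For a block $B$ put $e_B=\exp(-n\int(1-A_{x_B})f)$, where $A_{x_B}$ uses only the members of $B$. Then $C^{-1}\le e_B\le1$. Let $r'=0$ in regime I and $r'=r$ in regime II. Define the probability measure
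$$\pi'_\Gamma(dx)=\mathcal Z_\Gamma^{-1}\prod_ih_i(x_i)\prod_Be_B\prod_{ij\text{ short}}\kappa_{(r',\rho]}(x_i-x_j)\,dx.$$
I claim that
$$\mathrm{TV}(\pi_\Gamma,\pi'_\Gamma)\le\epsilon_n\quad\text{for a deterministic }\epsilon_n\text{ with }n\epsilon_n^2\le CH_n.\tag{10}$$

Let $\pi''$ be defined like $\pi'_\Gamma$ with $r$ in place of $r'$. Let $\sum'$ run over pairs in different blocks. We have $\log((1-e^{-v})/v)=O(v)$ and $(n-k)\log\bar A_x=-n(1-\bar A_x)+O(1/n)$. Moreover,
$$0\le\sum_B(1-A_{x_B}(y))-(1-A_x(y))\le\sum\nolimits'\kappa(x_i-y)\kappa(x_j-y).$$
One of $x_i,x_j$ is at distance at least $\|x_i-x_j\|/2$ from $y$. So (5) gives
$$n\int\kappa(x_i-y)\kappa(x_j-y)f(y)dy\le C\kappa(x_i-x_j).$$
Pairs within a block contribute only a constant factor to $\Psi$. It follows that $d\pi_\Gamma/d\pi''\propto e^\Phi$, where
$$|\Phi|\le C/n+C\sum\nolimits'\kappa(x_i-x_j)\le C.$$
Therefore $\mathrm{TV}(\pi_\Gamma,\pi'')\le C/n+C\sum'E_{\pi''}\kappa(x_i-x_j)$.

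To bound these expectations, drop the factors $e_B$, at the cost of a constant. Choose a short link on the path between the two blocks, and call its displacement $y$. Write its kernel as a mixture over $t$. Condition on the positions on one side of the link and on the relative positions on the other side. The density of $(t,y)$ is then proportional to
$$t^{\delta-1}\varphi_{\sqrt2t}(y)\varphi_v(y-y_0)$$
for some $y_0$ and some $v\ge\sigma$.

For $t\le\sigma\le t'\le2\sigma$ we have $\varphi_{\sqrt{2t^2+v^2}}(y_0)\le3^d\varphi_{\sqrt{2t'^2+v^2}}(y_0)$. So, for $t\le\sigma$, the conditional density of $t$ is at most $Ct^{\delta-1}\sigma^{-\delta}$, under either $\pi''$ or $\pi'_\Gamma$. Given $t$, the variable $y$ is Gaussian with variance at least $\frac23\min\{t,\sigma\}^2$. By (5), the conditional mean of $\kappa(x_i-x_j)$ is at most $C(s\min\{t,\sigma\})^{-\alpha}$.

In regime II, $\pi''=\pi'_\Gamma$, and we may take $\epsilon_n=C(sr)^{-\alpha}$.

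In regime I, integrating over $t>1/s$ gives the bound $C\sigma^{-d}(s^{-\alpha}+s^{-\delta})\log n$. Furthermore, $\pi''$ is $\pi'_\Gamma$ conditioned on all mixing variables exceeding $1/s$. That event fails with probability at most $C(s\sigma)^{-\delta}$. So we may take $\epsilon_n=C\sigma^{-d}(s^{-\alpha}+s^{-\delta})\log n$. Since $ns^{-2\delta}\asymp s^{3\alpha-2d}$, claim (10) holds in both regimes.

**Step 6: Expansion in tree functionals.** Add to the short links a spanning tree of tight links in each block. This gives a tree on $\Gamma$ with at most $D$ tight edges. Root it, and let $y_e$ be the displacement from parent to child along $e$. Put
$$w_\Gamma=n^{-\#\{\text{short links}\}}\prod_i\|h_i\|_1.$$
The product $\prod_i\ell(m_i\mid x_i)$ is a fixed linear combination of products $\prod_i\chi_{j_i}(x_i)U_{j_i}(x_i^{(1)}/b)$, where $\chi_0=1$. Fix the labels $j_i$, and expand each $U_{j_i}$ in frequencies $q_i$.

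Let $\psi_i=h_i\chi_{j_i}$. For one member $i$ of each block, multiply $\psi_i$ also by $e_B$, viewed as a function of $x_i$. Derivatives of $f$ of order $l$ are bounded by $C\rho^{-l}f_0*\varphi_{2\rho}$. By (5), those of $e_B$ are bounded by $C\rho^{-l}$. Thus derivatives of $\psi_i$ of order $l$ have $L^1$ norm at most $C\|h_i\|_1\sigma^{-l}$. Writing $\psi_i(x)=\int\tilde\psi_i(\eta)e^{\mathrm i\eta\cdot x}d\eta$, we obtain
$$|\tilde\psi_i(\eta)|\le C_l\|h_i\|_1(1+\sigma\|\eta\|)^{-l}\quad\text{for every }l.\tag{11}$$

Let $\xi_i=(q_i/b)\mathbf e+\eta_i$, where $\mathbf e$ is the first unit vector. Let $\xi_e$ and $\eta_e$ denote sums over the vertices below $e$. Integrating over the root position and the short displacements gives
$$\mathcal Z_\Gamma\int\prod_i\chi_{j_i}(x_i)e^{\mathrm iq_ix_i^{(1)}/b}\,d\pi'_\Gamma=(2\pi)^d\int_{\sum\xi_i=0}\prod_i\tilde\psi_i(\eta_i)\prod_{e\text{ short}}\widehat\kappa_{(r',\rho]}(\xi_e)\prod_{e\text{ tight}}e^{\mathrm i\xi_e\cdot y_e}\,d\eta.\tag{12}$$
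The last integral is over the non-root $\eta_i$.

By (11), the region where some $\|\eta_i\|>n^{3\varepsilon/2}$ contributes a negligible multiple of $w_\Gamma$. On the rest, the constraint forces $\sum q_i=0$. It then reads $\sum\eta_i=0$ and does not involve $q$. Also,
$$\int\prod_i|\tilde\psi_i|\,d\eta\le C\sigma^{-dk_0}\prod_i\|h_i\|_1\le Cn^{C_0}\prod_i\|h_i\|_1,\qquad C_0=d(3/\delta+2).$$
It suffices to approximate the product of the bounded edge factors $n\widehat\kappa_{(r',\rho]}(\xi_e)$ and $e^{\mathrm i\xi_e\cdot y_e}$ to within $O(n^{-C_0-3})$.

*Short edges with $q_e\ne0$.* Here $\|\xi_e\|\asymp1/b$. Up to a negligible error, the factor is $(4\pi)^{d/2}ns^{-\alpha}$ times
$$\|\xi_e\|^{-\delta}\int_0^\infty t^{\delta-1}e^{-t^2}dt-\sum_{l\ge0}\frac{(-1)^l\,r'^{\,\delta+2l}\|\xi_e\|^{2l}}{l!\,(\delta+2l)}.$$
We have $\|\xi_e\|^{-\delta}=b^\delta|q_e|^{-\delta}\|\mathbf e+b\eta_e/q_e\|^{-\delta}$ and $b\eta_e=O(n^{-\varepsilon/2})$. A Taylor expansion, of a length depending only on $(\varepsilon,d,\alpha)$, expresses the first term through the decaying multipliers $|q|^{-\delta}q^{-l}1\{q\ne0\}$. The series is absent in regime I. In regime II, truncating it gives a polynomial in $q_e$ whose coefficient of $q_e^l$ is $O(r^\delta(r/b)^l)$.

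*Short edges with $q_e=0$.* The factor is a bounded function of $\eta_e$. We extend the preceding expansion to this case by adding a bounded multiple of the decaying multiplier $1\{q=0\}$.

*Tight edges.* Expanding $e^{\mathrm iq_ey_e^{(1)}/b}$ gives monomials $q_e^l$ with coefficients $O((r\log n/b)^l)$.

In regime II, $r\log n/b\le n^{-\sqrt\varepsilon/2}$ for small $\varepsilon$ and large $n$. We may therefore discard products whose monomials have total degree above $2(C_0+3)/\sqrt\varepsilon$. We may also discard those with monomials on more than $(C_0+3)/(\delta\sqrt\varepsilon)$ short edges. By the count in Step 2, we can strengthen $\mathcal G$ and regularity to allow at most $2/(\delta\sqrt\varepsilon)$ tight tree edges per group. For large $C_1$, all remaining products then have order $D$. In regime I they have order zero.

Let $F$ list the tree functionals built from these multipliers, over all labeled trees with at most $k_0$ vertices. The list is finite and does not depend on $n$ or on $U_n^0,U_n^1$. The degrees of the polynomials affect only the constants in the error terms.

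Let $Q'_\Gamma$ be $Q_\Gamma$ with $\pi'_\Gamma$ in place of $\pi_\Gamma$. Multiply (12) by $\prod_i\widehat U_{j_i}(q_i)$ and sum over $q$. This expresses $\mathcal Z_\Gamma Q'_\Gamma(m)$ as a linear combination of $F(U)$, with the same coefficients in both models, plus $O(n^{-3}w_\Gamma)$. Hence
$$|Q'^{\,0}_\Gamma(m)-Q'^{\,1}_\Gamma(m)|\le Cn^{-3}w_\Gamma/\mathcal Z_\Gamma.$$

To average this bound, note that
$$\Psi\le\prod_{e\text{ short}}\kappa_{(r',\rho]}(y_e)\prod_{e\text{ tight}}\kappa_{(0,r]}(y_e).$$
The $\mathfrak m$-marginal of $\mathcal D_\Gamma$ is thus at most $Cn^k\mathcal Z_\Gamma\prod_{e\text{ tight}}\kappa_{(0,r]}(y_e)dy_e\,d\Lambda^{\otimes k}$. By (6) and (7), the integral of $w_\Gamma/\mathcal Z_\Gamma$ over tree-like data is at most $Cn$. Then (8) gives
$$E\Big[1_{\mathcal E}\sum_{\Gamma\text{ tree-like}}\sum_m|Q'^{\,0}_\Gamma(m)-Q'^{\,1}_\Gamma(m)|\Big]=O(n^{-2}).\tag{13}$$

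**Step 7: Comparison.** The two products $\prod_i\ell(m_i\mid x_i)$ differ by at most $C\vartheta_n$. So $|Q^0_\Gamma-Q_\Gamma^1|\le C\vartheta_n$ for every group, and the difference is zero for irregular groups. For tree-like groups, (10) gives
$$|Q^0_\Gamma-Q^1_\Gamma|\le C\vartheta_n\epsilon_n+|Q'^{\,0}_\Gamma-Q'^{\,1}_\Gamma|.$$
By Step 2 and (13),
$$E\Big[1_{\mathcal G}\,\mathrm{KL}\Big(\bigotimes Q^0_\Gamma\,\Big\|\,\bigotimes Q^1_\Gamma\Big)\Big]\le C\vartheta_n^2(H_n+n\epsilon_n^2)+o(1)\to0.$$
With Step 4, this proves the lemma for $f=f_0*\varphi_\rho$.

**Step 8: The uniform design.** Take $f_0$ uniform on $[-1,2]^d$, and draw $2\cdot3^dn$ individuals with the same $s$. This changes only constants above. Call a group *central* if all its $Z_i$ lie in $[1/4,3/4]^d$. Reveal, in addition to $\mathcal D$, the traits of all noncentral groups. Steps 4 and 7 still apply to the marks of the central groups, because the bound (9) already conditions on every trait outside $\Gamma$.

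With probability tending to one, $\mathcal G$ holds and all short links and all $X_i-Z_i$ have length at most $\rho\log n$. Central groups then lie in $[0,1]^d$. The other groups avoid the support of $\chi$, so their marks are uniform in both models. On this event the enlarged data also identify the individuals in $[0,1]^d$.

With probability tending to one there are at least $n$ such individuals. Keep the first $n$ and their mutual links. On the cube, $f$ differs negligibly from $3^{-d}$. The resulting sample is thus within $o(1)$ in total variation of one from the uniform design. ∎

### A.4 A matching lemma

For trigonometric polynomials $U,V$, let $\Theta_k(U,V)$ be the mean of $VU^k$ over a period.

**Lemma A.2.** *Let $F$ be a finite list of tree functionals of order $D$.*

*a) Suppose $D=0$. There are trigonometric polynomials $U_1,U_2$ of bounded degree, depending smoothly on $(c,\vartheta)$ near $(0,0)$, such that*
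$$F\big(U_1,\ U_2,\ U_1U_2+\vartheta(1-c^2U_1^2)\big)$$
*is constant.*

*b) Let $k_*=\lfloor D+D/\delta\rfloor+1$. There is a smooth curve $\vartheta\mapsto(U,V)$ of trigonometric polynomials of bounded degree along which $F(-U,V,V)$ and $\Theta_0,\dots,\Theta_{k_*-1}$ are constant, while $d\Theta_{k_*}/d\vartheta\ne0$ at zero.*

*Proof.* Both parts use one observation. Let $J$ be the maximal rank of the differential of a finite list of polynomials, over all trigonometric polynomial arguments. Wherever a sublist $F_*$ of length $J$ has rank $J$, the differentials of the other entries lie in the span of $dF_*$. Keeping $F_*$ constant along a curve of such points keeps the whole list constant.

**Part a).** Choose an affine family of triples $A(v)$, $v\in\mathbb R^J$, and a sublist $F_*$ such that $v\mapsto F_*(A(v))$ has nonsingular Jacobian at zero. For an integer $N$, put
$$U_1=A_1(v)+2\cos Nx,\qquad U_2=A_2(v)+\big(A_3(v)-A_1(v)A_2(v)\big)\cos Nx.$$
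Then $(U_1,U_2,U_1U_2)$ equals $A(v)$ plus terms with frequencies within $O(1)$ of $\pm N$ or $\pm2N$. The coefficients of these terms are polynomials in $v$ that do not depend on $N$.

Consider a summand of a tree functional that uses such a frequency at a vertex $i$. Since $\sum q_i=0$, the frequency $q_i$ is a signed sum of the $q_e$ on the edges at $i$. One of these edges has $|q_e|\ge N/C$. All multipliers are decaying, so the summand is $O(N^{-\delta})$.

Hence $F(U_1,U_2,U_1U_2)\to F(A(v))$ as $N\to\infty$, coefficient by coefficient as a polynomial in $v$. Fix $N$ so large that the Jacobian of $F_*(U_1,U_2,U_1U_2)$ at $v=0$ is nonsingular. The implicit function theorem gives a smooth $v(c,\vartheta)$ that keeps $F_*(U_1,U_2,U_1U_2+\vartheta(1-c^2U_1^2))$ constant. By the observation, $F$ is constant too.

**Part b).** View $F$ as a function of $(U,V)$, and append $\Theta_0,\dots,\Theta_{k_*-1}$ to it. It suffices to find a point of maximal rank and a direction in $\ker dF$ on which $d\Theta_{k_*}\ne0$. The implicit function theorem then supplies the curve, within a finite-dimensional space.

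Suppose there is no such point. Choose an affine family of pairs $A(v)$ and a sublist $F_*$ as in part a). Enlarge the family by adding
$$\sum_{l=1}^{k_*}z_l\cos(2^{l-1}Nx)\ \text{ to }U,\qquad z_0\cos\big((2^{k_*}-1)Nx\big)\ \text{ to }V.$$
Near $(v,z)=0$, the function $\Theta_{k_*}$ is constant on the local fibers of $F_*$. So $\Theta_{k_*}=G(F_*)$ for a smooth $G$. The germ of $G$ is determined on $z=0$ and does not depend on $N$.

Differentiate this identity once in each of $z_0,\dots,z_{k_*}$, at zero. No nonempty proper subset of the added frequencies has a vanishing signed sum, and each such sum is a multiple of $N$. For large $N$, the mixed derivative of $F_*$ in any nonempty proper subset of the $z_l$ is therefore zero. The full set has exactly two vanishing signed sums. The chain rule gives
$$k_*!\,2^{-k_*}=\nabla G\cdot\partial_{z_0}\cdots\partial_{z_{k_*}}F_*.$$

For the entries $\Theta_k$ with $k<k_*$, the derivative on the right vanishes because their degree is too low. In a tree functional, the $k_*+1$ added frequencies sit at distinct vertices. At least $k_*$ edges separate these vertices into two nonempty sets, and each such edge has $|q_e|\ge N/2$. At most $D$ of these edges carry monomials, and all monomials together contribute $O(N^D)$.

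The derivative is thus $O(N^{D-\delta(k_*-D)})$, which tends to zero. This contradicts the displayed identity. ∎

### A.5 Theorem 2.2 and Corollary 2.1

**Part a).** Use regime I, with $c=n^{-(2L+d)\varepsilon}$ and $\vartheta_n=n^{-\varepsilon}H_n^{-1/2}$. Take $F$ from Lemma A.1 and $U_1,U_2$ from Lemma A.2a. Evaluating the polynomials at $x^{(1)}/b$, set
$$u_1=c\chi U_1,\qquad u_2=c\chi U_2,\qquad u_3=c^2\chi^2\{U_1U_2+\vartheta(1-c^2U_1^2)\}.$$
By Lemma A.1, the models with $\vartheta=0$ and $\vartheta=\vartheta_n$ are indistinguishable. They are $L$-flat because $cb^{-L}\to0$. By (4),
$$\mathrm{CATE}=2c^2\vartheta\,\chi^2\,\frac{1-c^2U_1^2}{1-c^2\chi^2U_1^2}.$$
This is nonnegative, and it equals $2c^2\vartheta$ wherever $\chi=1$. Finally,
$$c^2\vartheta_n\asymp n^{-(3/2-d/\alpha)_+-(4L+7d/2+1)\varepsilon}.$$
Taking $\varepsilon$ small proves the claim.

**Part b).** Now let $b=n^{-\varepsilon}/s$ and $c=n^{-\varepsilon}b^\beta$. Under $P^0_n$ take $u_1=u_2=c\chi\cos(x^{(1)}/b)$ and $u_3=u_1u_2$. Under $P_n^1$ take $u_1=u_2=0$ and $u_3=c^2\chi^2/2$. The CATEs are $0$ and $c^2\chi^2$, and both laws eventually lie in $\mathcal P_\beta$.

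The difference of the two mark laws is a bounded linear combination of the functions $\chi^j\cos(jx^{(1)}/b)$, $j=1,2$. Switch the marks from one law to the other, one individual at a time. This bounds the total variation distance by
$$Cn\max_{j=1,2}E\sum_{W_{1\cdot}}\Big|\int\cos(jx^{(1)}/b)\,\chi^j(x)f(x)\,P[W_{1\cdot}\mid X_1=x,X_{-1}]\,dx\Big|.$$
The mixture representation and (5) show that derivatives of order $l\ge1$ of $1-e^{-\kappa}$ are bounded by $Cs^l\kappa$. By the product rule,
$$\sum_{W_{1\cdot}}\big|\partial^l_{x^{(1)}}P[W_{1\cdot}\mid X_1=x,X_{-1}]\big|\le Cs^l\Big(1+\sum_{i\ne1}\kappa(x-X_i)\Big)^l.$$
The last sum has independent bounded nonnegative terms and bounded mean. Its moments are thus bounded uniformly in $x$. In both designs $\chi^jf$ is a Schwartz function. Integrating by parts $l$ times bounds the distance by $Cn(bs)^l$, which tends to zero for $l>1/\varepsilon$. Since $c^2\asymp n^{-2\beta/\alpha-2(1+\beta)\varepsilon}$, the claim follows for small $\varepsilon$.

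**Corollary 2.1.** The upper bound is Theorem 2.1 if $\alpha>2d/3$, and it is trivial otherwise. In the normal design, the lower bound follows directly from Theorem 2.2.

In the uniform design, contracting $[0,1]^d$ onto $[2/5,3/5]^d$ can only raise link probabilities. So a triangle lies in the smaller cube with conditional probability at least $5^{-3d}$. By overlap, $\mathrm{WATE}_n\ge\tau_n/C$ under $P_n^1$, while $\mathrm{WATE}_n=0$ under $P^0_n$. An estimator with error below half of this gap would distinguish the two sequences. ∎

### A.6 Theorem 2.3a

Use regime II, with $c=n^{-(2L+d)\varepsilon}$ and $\vartheta_n=n^{-d\sqrt\varepsilon}$. Take $F$ from Lemma A.1 and the curve from Lemma A.2b. With $b=n^{-2\varepsilon}$, set
$$u_1=-c\chi U(x^{(1)}/b),\qquad u_2=u_3=c\chi V(x^{(1)}/b).$$
The models at $\vartheta=0$ and $\vartheta=\vartheta_n$ are $L$-flat, and they are indistinguishable by Lemma A.1.

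By (4), $\mu_0=0$ and $\mu_1=2c\chi V/(1-c\chi U)$. Each $\chi^{k+1}f$ is a Schwartz function, so its integrals against nonzero frequencies $q/b$ are negligible. Up to a negligible error,
$$\mathrm{ATE}=2\sum_{k=0}^{k_*}c^{k+1}\Theta_k(U,V)\int\chi^{k+1}f+2c^{k_*+2}\int\frac{\chi^{k_*+2}VU^{k_*+1}}{1-c\chi U}f.$$
The terms with $k<k_*$ agree in the two models. The term $k=k_*$ differs by at least $c^{k_*+1}\vartheta_n/C$. The remainder differs by at most $Cc^{k_*+2}\vartheta_n$.

Since $k_*=O(\varepsilon^{-1/2})$, the gap is at least $n^{-C_2\sqrt\varepsilon}$ for large $n$, where $C_2$ depends only on $(d,\alpha,L)$. Taking $\varepsilon$ small completes the proof. ∎

### A.7 Theorem 2.3b

Let $k=\lceil\varepsilon\log n\rceil$. Let $B_i=1$ if the component of $i$ in $W$ has more than $k$ members, and $B_i=0$ otherwise. When $B_i=1$, let $i_1,\dots,i_k$ be the first $k$ other members found by breadth-first search. Estimate $E[Y_i(1)]$ by
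$$\frac{\sum_iB_iT_iY_i\sum_{j=0}^k\prod_{l=1}^j(1-T_{i_l})}{\sum_iB_i}.$$

Let $R=n^{1/(4d)}/s$. For the analysis, delete all links longer than $R$. The terms indexed by $i$ can change only if $i$ is within graph distance $k$ of a deleted link. Counting paths with (1), the expected number of such $i$ is at most $nC^k(sR)^{d-\alpha}$.

After the deletion, the terms indexed by $i$ depend only on individuals within distance $kR$ of $X_i$. Hence $P[B_i=1\mid X_i=x]$ equals a constant $\pi_n$ outside a boundary strip of volume $O(kR)$. To bound $\pi_n$ below, place $k$ adjacent cubes of side $1/s$ in a row next to $x$. With probability at least $C^{-k}$, each contains exactly one other individual, and these individuals form a path from $i$. Thus $\pi_n\ge C^{-k}$.

Given the traits and the graph, Hölder continuity of $p$ shows that the $i$th term of the numerator has mean
$$B_i\big\{\mu_1(X_i)+O\big((1-\underline p)^k+k^2(kR)^\beta\big)\big\}.$$

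For the variance, attach to individual $j$ its trait, treatment and outcome, and the uniform variables that decide its links to later individuals. Resampling these affects only terms with $X_i$ within $kR$ of the old or the new $X_j$. Each term is bounded by $k+1$. By the Efron–Stein inequality, numerator and denominator have variance at most
$$Cnk^2\big(1+n(kR)^d\big)^2=n^{3/2+o(1)}.$$

There are therefore constants $C$ and $c_0>0$, not depending on $\varepsilon$, such that the original numerator and denominator, divided by $n$, equal
$$\pi_n\big\{E[Y_i(1)]+O((1-\underline p)^k)\big\}+O_P(C^kn^{-c_0})\qquad\text{and}\qquad\pi_n+O_P(C^kn^{-c_0}).$$
Choose $\varepsilon$ so small that $C^{2k}=O(n^{c_0/2})$. The ratio then has error $O_P((1-\underline p)^k+n^{-c_0/2})$, which is polynomially small, uniformly over $\mathcal P_\beta$. Exchanging the treatment arms gives the same result for $E[Y_i(0)]$, and hence for the ATE. ∎
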